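# The Exact Trade-off between Speed and Robustness to Inconsistency in Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** An algorithm for the split feasibility problem should be fast when the problem has a solution and should find a compromise solution when it does not. We determine when a deterministic algorithm on an infinite-dimensional Hilbert space can do both. Suppose that its residual after $n$ queries must be at most $R/\rho_n$ on every consistent problem, where $R$ is the initial distance to the solution set. Suppose also that it must converge on every problem whose optimal value is stable with a concave modulus $\omega$. If the hard constraints are given by nonexpansive mappings, such an algorithm exists if and only if $\rho_n\omega(1/\sqrt n)\to0$. If they are given by projections and $\omega(\tau)/\tau\to\infty$ as $\tau\downarrow0$, the condition is $\rho_n\omega(1/n)\to0$. Our algorithm converges in norm to the nearest compromise solution, with no boundedness assumption. The counterexamples are linear and have unique solutions. The trade-off disappears for problems given by projections that have Lagrange multipliers and, in any fixed finite dimension, for solvable problems with semialgebraic constraint mappings.

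**Keywords:** compromise solution; inconsistent split feasibility problem; nonexpansive mapping; oracle complexity; strong convergence

**Mathematics Subject Classification:** 47H09; 65J20; 90C25; 90C60

## 1 Introduction

The multiple-set split feasibility problem [8] is a standard model for inverse problems with constraints on both the unknown and the data:

$$\text{Find } x\in C:=\bigcap_{i=1}^{I}\mathrm{Fix}\big(T^{(i)}\big)\ \text{ such that }\ Ax\in\bigcap_{j=1}^{J}Q^{(j)}. \tag{1.1}$$

Here $H$ and $H'$ are real Hilbert spaces, the mappings $T^{(i)}\colon H\to H$ are nonexpansive, and $C\neq\emptyset$. The sets $Q^{(j)}\subset H'$ are nonempty, closed, and convex. The linear operator $A\colon H\to H'$ is scaled so that $\|A\|\le1$.

One rarely knows in advance whether (1.1) has a solution. Iiduka [14], building on [10, 24], therefore treated $C$ as a hard constraint and the sets $Q^{(j)}$ as soft constraints; see [9] for a survey of such formulations. Given positive weights with $\sum_iv^{(i)}=\sum_jw^{(j)}=1$, define the hard, soft, and total residuals by

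$$h(x)^2:=\sum_iv^{(i)}\big\|x-T^{(i)}(x)\big\|^2,\qquad s(x)^2:=\sum_jw^{(j)}d\big(Ax,Q^{(j)}\big)^2,\qquad E:=\sqrt{h^2+s^2}.$$

The function $s$ is convex and 1-Lipschitz, and $f:=s^2/2$ has a 1-Lipschitz gradient.

**Problem 1.1.** *Given $x_0\in H$, minimize $s(x)$ subject to $x\in C$.*

Let $s^\star:=\inf_Cs$, and let $X^\star$ be the set of minimizers, called *compromise solutions*. The problem is *solvable* if $X^\star\ne\emptyset$. In that case we put

$$x^\dagger:=P_{X^\star}(x_0),\qquad R:=\|x^\dagger-x_0\|,\qquad D(x):=1+\|x-x^\dagger\|,$$

where $P$ denotes the metric projection. The problem is *consistent* if it is solvable and $s^\star=0$.

The aim of [14] was an algorithm that is fast and does not need to know whether (1.1) is consistent. That paper proves $d(x_n,X^\star)\to0$ in $\mathbb R^N$, without a rate, assuming that $C$ is bounded or that the generated sequences are bounded. This paper asks how far the two aims are compatible when nothing is assumed to be bounded.

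A *query* at $x\in H$ returns all $T^{(i)}(x)$, together with $f(x)$ and $\nabla f(x)$. An *algorithm* is any deterministic rule that selects the output $x_n$ and the next query from $x_0$, the weights, and the first $n$ answers. We consider two models, each with a basic rate $\varepsilon_n$.

- **(NE)** The $T^{(i)}$ are arbitrary nonexpansive mappings, and $\varepsilon_n:=1/\sqrt n$.
- **(PR)** The $T^{(i)}$ are projections onto closed convex sets $C^{(i)}$, and $\varepsilon_n:=1/n$.

Throughout, $\rho=(\rho_n)$ is a positive nondecreasing sequence tending to infinity. An algorithm has *speed* $\rho$ if there is an $n_0$, independent of the problem, such that

$$E(x_n)\le R/\rho_n\qquad\text{for all } n\ge n_0 \text{ and all consistent problems.} \tag{1.2}$$

Standard methods have speed proportional to $1/\varepsilon_n$. In model (PR) this order cannot be improved, even for linear equations [19].

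A *modulus* is a continuous, concave, nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Concavity gives

$$\min\{1,\lambda\}\,\omega(\tau)\le\omega(\lambda\tau)\le\max\{1,\lambda\}\,\omega(\tau)\qquad(\lambda,\tau\ge0). \tag{1.3}$$

A solvable problem is *$\omega$-stable* if, for some $\kappa>0$,

$$s^\star-s(x)\le\kappa\,D(x)\,\omega\!\left(\frac{h(x)}{D(x)}\right)\qquad(x\in H). \tag{1.4}$$

Thus $\omega$ limits what can be gained by violating the hard constraints. The algorithm does not know $\kappa$.

Every solvable problem is $\omega$-stable for some $\omega$. Local Hölder error bounds give *Hölder stability*, meaning $\omega(\tau)=\tau^\nu$ for some $\nu\in(0,1]$. In model (PR), stability with $\omega(\tau)=\tau$ is equivalent to the existence of Lagrange multipliers. These facts are proved in Proposition 2.1.

We call a problem *elementary* if it has the following form:

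- $x_0=0$, and there are two linear mappings $T^{(1)},T^{(2)}$ with equal weights;
- the only soft constraint is $\langle c,x\rangle=1$ with $\|c\|\le1$, so that $s(x)=|1-\langle c,x\rangle|$;
- there is exactly one compromise solution.

Our main result is the following.

**Theorem 1.1.** *Let $H$ be infinite-dimensional and let $\omega$ be a modulus. In model (PR), assume that $\omega(\tau)/\tau\to\infty$ as $\tau\downarrow0$. Then the following are equivalent.*

*(a) $\lim_{n\to\infty}\rho_n\,\omega(\varepsilon_n)=0$.*

*(b) Some algorithm of speed $\rho$ satisfies $\|x_n-x^\dagger\|\to0$ and $h(x_n)+|s(x_n)-s^\star|=o(1/\rho_n)$ on every $\omega$-stable problem.*

*(c) Some algorithm of speed $\rho$ satisfies $\liminf_ns(x_n)\ge s^\star$ on every $\omega$-stable elementary problem.*

The requirement in (c) is very weak. It holds if $(x_n)$ converges weakly to a solution, or if $d(x_n,X^\star)\to0$, or if $(x_n)$ is bounded and $h(x_n)\to0$. Hence, when (a) fails, every algorithm of speed $\rho$ that ensures $h(x_n)\to0$ has unbounded iterates on some $\omega$-stable elementary problem.

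**Corollary 1.1.** *Let $H$ be infinite-dimensional, $a>0$, and $\nu\in(0,1)$.*

*(i) An algorithm of speed $(n^a)$ that converges to a solution of every $\tau^\nu$-stable problem exists if and only if $a<\nu/2$ in model (NE), and if and only if $a<\nu$ in model (PR).*

*(ii) In either model, an algorithm of speed $\rho$ that converges to a solution of every Hölder stable problem exists if and only if $\log\rho_n/\log n\to0$.*

Three further theorems treat the boundary cases.

- In model (PR), speed proportional to $n$ is compatible with norm convergence on all problems that have Lagrange multipliers (Theorem 2.2). The restriction on $\omega$ in Theorem 1.1 is therefore needed.
- In $\mathbb R^N$, speed proportional to $1/\varepsilon_n$ is compatible with convergence on all Hölder stable problems. These include all solvable problems with semialgebraic $T^{(i)}$ (Theorem 2.3).
- In infinite dimensions, no algorithm converges to the solution of every elementary problem, however slow it is allowed to be (Theorem 3.2).

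Let us compare these results with earlier work. Convergence theorems for hierarchical problems typically assume boundedness [14, 16], Lagrange multipliers [11, 23], or an error bound or the Attouch–Czarnecki condition [1, 5, 6]. Condition (1.4) is of the last type. Giang-Tran et al. [12] relate convergence of objective values to strong duality. Zhang et al. [25] show that, for each fixed horizon, zero-respecting methods fail to approximate the optimal value of some simple bilevel problem. Their instance depends on the horizon, so it does not exclude convergence on every instance. To our knowledge, the trade-off in Theorem 1.1 has not been identified before.

Several ingredients of the proofs are known. Selecting a solution with two vanishing regularization parameters appears in [7, 17, 18], and Lemma 2.2 is a version of that argument. Our subroutines are a hybrid steepest descent iteration [24] and Nesterov's method [20], in the form given in [15]. Certificates that every solution must be far away are familiar from linear programming [22]. The lower bounds use Nemirovsky's resisting oracle [19], and shift operators serve as hard instances in [21].

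Section 2 presents the algorithm and its convergence analyses. Section 3 constructs the counterexamples and completes the proof of Theorem 1.1. Section 4 contains concluding remarks.

## 2 Algorithm with a Consistency Test and Its Convergence Analyses

In this section $H$ is any real Hilbert space and $\omega$ is any modulus. We repeatedly use two standard facts [2]. First, $s$ is weakly lower semicontinuous. Second, if $h(u_k)\to0$, then every weak cluster point of $(u_k)$ lies in $C$.

We begin with a subroutine. Put $T:=\sum_iv^{(i)}T^{(i)}$. Given $\alpha,\gamma\in[0,1]$, $p\in H$, and an integer $t\ge1$, let

$$\varphi:=\alpha s^2+\gamma\|\cdot-x_0\|^2,\qquad F:=h^2+\varphi.$$

In model (NE), put $u_0:=p$ and

$$p_k:=u_k-\tfrac18\nabla\varphi(u_k),\qquad u_{k+1}:=\tfrac12\big(p_k+T(p_k)\big)\qquad(0\le k<t).$$

Let $S_t(\alpha,\gamma;p)$ be the first of the points $p_k$ with the least value of $F$.

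In model (PR), $h$ is convex and $\nabla(h^2)=2(\mathrm{Id}-T)$ is 2-Lipschitz. Put $u_0=\hat u_0:=p$, $\theta_k:=2/(k+2)$, and

$$p_k:=(1-\theta_k)u_k+\theta_k\hat u_k,\qquad \hat u_{k+1}:=\hat u_k-\tfrac{k+1}{12}\nabla F(p_k),\qquad u_{k+1}:=(1-\theta_k)u_k+\theta_k\hat u_{k+1}.$$

Let $S_t(\alpha,\gamma;p):=u_t$.

In both models, the output and its residuals are obtained with at most $2t$ queries.

**Algorithm 2.1.**

*Step 0.* Choose $\rho$ and sequences $(\alpha_t),(\gamma_t)\subset(0,1]$. Put $x_n:=x_0$ for $n<16$, and $t:=1$.

*Step 1.* Compute

$$z_t:=S_t(\alpha_t,\gamma_t;x_0),\qquad y_t:=S_t(1,0;z_t).$$

*Step 2.* For $16t\le n<32t$, put $r_n:=3\rho_nE(z_t)$ and test whether

$$\|y_t-z_t\|\le2r_n\quad\text{and}\quad E(y_t)\le4\varepsilon_tr_n. \tag{2.1}$$

Put $x_n:=y_t$ if the test is passed, and $x_n:=z_t$ otherwise. Then replace $t$ by $2t$ and return to Step 1.

The point $z_t$ gives priority to the hard constraints, whereas $y_t$ is computed as though the problem were consistent. Failure of the test certifies that (1.1) has no solution within distance $r_n$ of $z_t$. The radius is chosen so that $z_t$ then already meets the guarantee (1.2).

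Round $t$ uses at most $8t$ queries, including those added in subsection 2.4. Rounds $1,2,4,\dots,t$ therefore use fewer than $16t$ queries, and $x_n$ depends only on the first $n$ answers. From now on $t$ and $n$ are related by $16t\le n<32t$. In particular, $\varepsilon_t\le32\varepsilon_n$.

### 2.1 Convergence analysis of Algorithm 2.1 when $\rho_n\omega(\varepsilon_n)\to0$

**Assumption 2.1.** *The parameters satisfy*

*(C1) $\alpha_t\to0$ and $\gamma_t/\alpha_t\to0$;*

*(C2) $\eta_t:=16\varepsilon_t^2/\gamma_t\to0$;*

*(C3) $(\alpha_t/\gamma_t)\,\omega(\sqrt{\gamma_t})\to0$;*

*(C4) $\rho_n\varepsilon_n\le1/400$ for all large $n$.*

Such parameters exist whenever $\rho_n\omega(\varepsilon_n)\to0$. Put

$$\delta_t:=\rho_{32t}\,\omega(\varepsilon_t),\qquad\gamma_t:=\varepsilon_t^2/\delta_t,\qquad\alpha_t:=\rho_{32t}\gamma_t. \tag{2.2}$$

By (1.3), $\delta_t\le32\rho_{32t}\omega(\varepsilon_{32t})\to0$, which gives (C2). Once $\delta_t\le1$, (1.3) also gives $\rho_{32t}\omega(\sqrt{\gamma_t})\le\sqrt{\delta_t}$. This proves (C3) and forces $\gamma_t\to0$. Since $\omega(\tau)\ge\omega(1)\tau$ on $[0,1]$, we obtain

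$$\rho_{32t}\sqrt{\gamma_t}\to0\qquad\text{and}\qquad\rho_n\varepsilon_n\to0. \tag{2.3}$$

Conditions (C1) and (C4) follow. The finitely many $\alpha_t$ and $\gamma_t$ that exceed $1$ are replaced by $1$.

**Theorem 2.1.** *Suppose that Assumption 2.1 holds and that $\rho_n\omega(\varepsilon_n)\to0$. Then Algorithm 2.1 has speed $\rho$ and the following properties.*

*(i) On every problem, $h(x_n)\to0$ and $\limsup_ns(x_n)\le s^\star$. In particular, $\|x_n\|\to\infty$ if $X^\star=\emptyset$.*

*(ii) On every $\omega$-stable problem, $\|x_n-x^\dagger\|\to0$.*

*(iii) With the parameters (2.2), $h(x_n)+|s(x_n)-s^\star|=o(1/\rho_n)$ on every $\omega$-stable problem.*

### 2.2 Proof of Theorem 2.1

The first lemma is standard. We include its proof because we need comparison points that are not minimizers.

**Lemma 2.1.** *The point $q:=S_t(\alpha,\gamma;p)$ satisfies*

$$F(q)\le F(x)+16\varepsilon_t^2\|p-x\|^2 \tag{2.4}$$

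*for all $x\in C$ in model (NE), and for all $x\in H$ in model (PR). If $\gamma=0$ and $E(x)=0$, then $\|q-x\|\le\|p-x\|$.*

*Proof.* Consider model (NE), and let $x\in C$. Since $\varphi$ is convex and $\nabla\varphi$ is 4-Lipschitz, the usual estimate for a gradient step gives

$$\tfrac14\big(\varphi(p_k)-\varphi(x)\big)\le\|u_k-x\|^2-\|p_k-x\|^2.$$

Convexity of $\|\cdot\|^2$, the parallelogram law, and nonexpansivity give

$$\|u_{k+1}-x\|^2\le\sum_iv^{(i)}\Big\|\tfrac12\big(p_k+T^{(i)}(p_k)\big)-x\Big\|^2\le\|p_k-x\|^2-\tfrac14h(p_k)^2.$$

Summing yields $\sum_{k<t}(F(p_k)-F(x))\le4\|p-x\|^2$, which implies (2.4). If $\gamma=0$ and $E(x)=0$, the same two inequalities show that the distance to $x$ never increases.

In model (PR), $F$ is convex and $\nabla F$ is 6-Lipschitz. Since $u_{k+1}-p_k=\theta_k(\hat u_{k+1}-\hat u_k)$, every $x\in H$ satisfies

$$F(u_{k+1})\le(1-\theta_k)F(u_k)+\theta_kF(x)+\theta_k\langle\nabla F(p_k),\hat u_{k+1}-x\rangle+3\theta_k^2\|\hat u_{k+1}-\hat u_k\|^2.$$

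The inner product equals

$$\tfrac6{k+1}\big(\|\hat u_k-x\|^2-\|\hat u_{k+1}-x\|^2-\|\hat u_{k+1}-\hat u_k\|^2\big),$$

and $3\theta_k\le6/(k+1)$. Subtract $F(x)$, multiply by $(k+1)(k+2)$, and sum. For $k\le t$ this gives

$$k(k+1)\big(F(u_k)-F(x)\big)+12\|\hat u_k-x\|^2\le12\|p-x\|^2,$$

which implies (2.4). If $\gamma=0$ and $E(x)=0$, then $x$ minimizes $F$. All $\hat u_k$ then lie within $\|p-x\|$ of $x$, and so does their convex combination $u_t$. □

**Lemma 2.2.** *Under (C1) and (C2), $h(z_t)\to0$ and $\limsup_ts(z_t)\le s^\star$ on every problem. If (C3) also holds and the problem is $\omega$-stable, then*

$$\|z_t-x^\dagger\|\to0,\qquad h(z_t)=O(\sqrt{\gamma_t}),\qquad |s(z_t)^2-(s^\star)^2|=o(\gamma_t/\alpha_t).$$

*Proof.* By (2.4), every $x\in C$ satisfies

$$h(z_t)^2+\alpha_ts(z_t)^2+\gamma_t\|z_t-x_0\|^2\le\alpha_ts(x)^2+\gamma_t(1+\eta_t)\|x-x_0\|^2. \tag{2.5}$$

Thus $h(z_t)\to0$. Dividing by $\alpha_t$ gives $\limsup_ts(z_t)\le s(x)$, which proves the first assertion. Consequently, every weak cluster point of $(z_t)$ lies in $X^\star$.

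Now let the problem be $\omega$-stable. By (1.3) and (1.4),

$$s^\star-s(x)\le\kappa\,\omega(\tau)\Big(D(x)+\frac{h(x)}\tau\Big)\qquad(x\in H,\ \tau>0). \tag{2.6}$$

Define

$$W_t:=\Big(\frac{h(z_t)^2}{\gamma_t}+\|z_t-x_0\|^2\Big)^{1/2},\qquad G_t:=\frac{\alpha_t}{\gamma_t}\big((s^\star)^2-s(z_t)^2\big).$$

Apply (2.5) with $x=x^\dagger$, and (2.6) with $x=z_t$ and $\tau=\sqrt{\gamma_t}$. Since $(s^\star)^2-s^2\le2s^\star(s^\star-s)$, we obtain

$$W_t^2-(1+\eta_t)R^2\le G_t\le2\kappa s^\star\frac{\alpha_t}{\gamma_t}\omega(\sqrt{\gamma_t})\,(1+R+2W_t). \tag{2.7}$$

By (C2) and (C3), $(W_t)$ is bounded and $\limsup_tW_t\le R$. This gives the bound on $h(z_t)$.

The only point of $X^\star$ within distance $R$ of $x_0$ is $x^\dagger$, so $z_t$ converges weakly to $x^\dagger$. Since $\limsup_t\|z_t-x_0\|\le\|x^\dagger-x_0\|$, the convergence is in norm. Hence $W_t\to R$, and (2.7) gives $G_t\to0$. □

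Call a test in Step 2 *valid* if it is passed whenever the problem is consistent and $\|z_t-x^\dagger\|\le r_n$. On a consistent problem, Lemma 2.1 gives

$$\|y_t-x^\dagger\|\le\|z_t-x^\dagger\|,\qquad E(y_t)\le4\varepsilon_t\|z_t-x^\dagger\|. \tag{2.8}$$

Therefore (2.1) is valid.

**Lemma 2.3.** *Under Assumption 2.1, Algorithm 2.1 with any valid test has speed $\rho$. On every consistent problem, $\|x_n-x^\dagger\|\to0$ and $E(x_n)=o(1/\rho_n)$.*

*Proof.* Choose $n_0\ge16$ such that $\eta_t\le3$ and $\rho_n\varepsilon_n\le1/400$ for $n\ge n_0$. This choice does not depend on the problem. Let the problem be consistent and let $n\ge n_0$. By (2.5), $\|z_t-x_0\|\le2R$, so $\|z_t-x^\dagger\|\le3R$.

If the test fails, validity gives $3\rho_nE(z_t)=r_n<\|z_t-x^\dagger\|$. If it is passed, (2.8) gives $E(y_t)\le128\varepsilon_n\|z_t-x^\dagger\|$. In both cases,

$$E(x_n)\le\frac{\|z_t-x^\dagger\|}{3\rho_n}\le\frac R{\rho_n}.$$

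A consistent problem satisfies (1.4) trivially, so $z_t\to x^\dagger$ by Lemma 2.2. The last display and (2.8) give the remaining assertions. □

*Proof of Theorem 2.1.* Lemma 2.3 gives the speed, and it gives (ii) and (iii) for consistent problems.

By Lemma 2.2, $(E(z_t))$ is bounded on every problem, so $r_n=O(\rho_n)$. Along the indices at which (2.1) is passed,

$$E(y_t)=O(\rho_n\varepsilon_n)\to0.$$

Together with Lemma 2.2, this proves the two limits in (i). A bounded subsequence of $(x_n)$ then has a weak cluster point in $X^\star$, which proves the rest of (i).

Now let the problem be $\omega$-stable with $s^\star>0$, and suppose that (2.1) is passed infinitely often. Since $z_t\to x^\dagger$, along those indices we have $D(y_t)=O(\rho_n)$ and $h(y_t)/\varepsilon_t=O(\rho_n)$. Inequality (2.6) with $\tau=\varepsilon_t$ gives

$$s^\star\le s(y_t)+O\big(\rho_n\omega(\varepsilon_n)\big)\to0,$$

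a contradiction. Thus $x_n=z_t$ for all large $n$, and (ii) follows from Lemma 2.2.

With the parameters (2.2), that lemma and $s^\star>0$ give $|s(z_t)-s^\star|=o(1/\rho_{32t})$. By (2.3), it also gives $h(z_t)=o(1/\rho_{32t})$. Since $\rho_n\le\rho_{32t}$, this proves (iii). □

### 2.3 Stable problems

In model (PR), a solvable problem *has Lagrange multipliers* if $-\nabla f(x^\dagger)\in\sum_iN_{C^{(i)}}(x^\dagger)$, where $N_{C^{(i)}}$ is the normal cone of $C^{(i)}$.

**Proposition 2.1.** *Consider a solvable problem.*

*(i) It is $\omega$-stable for some modulus $\omega$.*

*(ii) Suppose that $d(x,C)\le\kappa h(x)^\nu$ whenever $\|x-x^\dagger\|\le1$, where $\nu\in(0,1]$. Then the problem is $\tau^\nu$-stable in model (PR) and $\tau^{\nu/(2+\nu)}$-stable in model (NE). Such a bound holds if $H=\mathbb R^N$ and the $T^{(i)}$ are semialgebraic.*

*(iii) In model (PR), it is stable with $\omega(\tau)=\tau$ if and only if it has Lagrange multipliers.*

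*Proof.* (i) Let

$$\psi(\tau):=\sup\{(s^\star-s(x))/D(x):h(x)\le\tau D(x)\}.$$

This function is nondecreasing and takes values in $[0,1]$. Suppose that it does not tend to $0$ as $\tau\downarrow0$. Then there are $\delta>0$ and points $u_k$ with $h(u_k)/D(u_k)\to0$ and $s^\star-s(u_k)\ge\delta D(u_k)$. It follows that $D(u_k)\le s^\star/\delta$ and $h(u_k)\to0$. A weak cluster point of $(u_k)$ then lies in $C$ and has $s\le s^\star-\delta$, which is impossible.

Therefore $\omega(\tau):=\tau+\inf_{\sigma>0}(\psi(\sigma)+\tau/\sigma)$ is a modulus, and $\omega\ge\psi$.

(ii) Fix $x$ with $\Delta:=(s^\star-s(x))/D(x)>0$. Put $\theta:=1/D(x)$, $\tau:=\theta h(x)$, and $x':=x^\dagger+\theta(x-x^\dagger)$. Since $s$ is convex and 1-Lipschitz,

$$\Delta\le s^\star-s(x')\le d(x',C)\le\kappa h(x')^\nu.$$

In model (PR), convexity of $h$ gives $h(x')\le\tau$, as required.

In model (NE), put $\ell:=\|x-x^\dagger\|$ and $e_i:=\|x-T^{(i)}(x)\|\le2\ell$. Then

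$$\begin{aligned}\|T^{(i)}(x')-x'\|^2&=\theta\|T^{(i)}(x')-x\|^2+(1-\theta)\|T^{(i)}(x')-x^\dagger\|^2-\theta(1-\theta)\ell^2\\&\le\theta\big((1-\theta)\ell+e_i\big)^2+(1-\theta)\theta^2\ell^2-\theta(1-\theta)\ell^2\\&\le\theta(2\ell e_i+e_i^2)\le4e_i.\end{aligned}$$

Hence $h(x')^2\le4h(x)=4\tau D(x)\le4\tau s^\star/\Delta$. This gives $\Delta^{1+\nu/2}\le\kappa(4s^\star\tau)^{\nu/2}$, as required.

For semialgebraic $T^{(i)}$, the functions $d(\cdot,C)$ and $h$ are continuous and semialgebraic, and they have the same zeros. The Łojasiewicz inequality [4, Corollary 2.6.7] then bounds a power of the first by a multiple of the second on any closed ball.

(iii) Both properties hold if $s^\star=0$. Otherwise $s$ is differentiable at $x^\dagger$, with gradient $\nabla f(x^\dagger)/s^\star$.

If $-\nabla s(x^\dagger)=\sum_i\zeta_i$ with $\zeta_i\in N_{C^{(i)}}(x^\dagger)$, then

$$s^\star-s(x)\le\sum_i\langle\zeta_i,x-x^\dagger\rangle\le\sum_i\|\zeta_i\|\,d(x,C^{(i)})\le\kappa h(x)$$

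for a suitable $\kappa$. Conversely, if $s^\star-s\le\kappa h$, then $x^\dagger$ minimizes $s+\kappa\sum_id(\cdot,C^{(i)})$. The subdifferential sum rule provides the multipliers. □

### 2.4 Convergence analysis of Algorithm 2.1 at full speed

We now take $\rho_n:=1/(400\varepsilon_n)$. By Lemmas 2.2 and 2.3, it is enough to satisfy Assumption 2.1 and to find a valid test that eventually fails on each inconsistent problem under consideration.

**Theorem 2.2.** *In model (PR), there is an algorithm of speed $(n/400)$ that converges in norm to $x^\dagger$ on every solvable problem that has Lagrange multipliers.*

*Proof.* The parameters $\gamma_t:=1/t$ and $\alpha_t:=t^{-3/4}$ satisfy Assumption 2.1 for $\omega(\tau)=\tau$. In Step 1, also compute $y_t':=S_t(1,0;y_t)$. Replace (2.1) by the test

$$E(y_t')^2\le\min_{\theta\in[0,1]}\big\{(1-\theta)^2E(y_t)^2+\theta^2(4\varepsilon_tr_n)^2\big\}. \tag{2.9}$$

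Suppose that the problem is consistent and $\|z_t-x^\dagger\|\le r_n$. Then $\|y_t-x^\dagger\|\le r_n$ by (2.8). Since $E$ is convex in this model, (2.4) with $x=(1-\theta)y_t+\theta x^\dagger$ gives (2.9). The test is therefore valid.

Now suppose that $s^\star>0$ and that multipliers exist. By Proposition 2.1(iii), $s+\kappa h\ge s^\star$ on $H$, so $e:=\inf_HE>0$. Since $(z_t)$ is bounded, (2.4) gives $E(y_t)\to e$. Moreover, $4\varepsilon_tr_n$ is bounded by a constant $M$.

Fix $\theta\in(0,1)$ so small that $(1-\theta)^2e^2+\theta^2M^2<e^2$. For large $n$, the right side of (2.9) is less than $e^2$, while the left side is at least $e^2$. The test eventually fails. □

**Theorem 2.3.** *Let $H=\mathbb R^N$ with $N\ge2$. In either model, there is an algorithm of speed $(1/(400\varepsilon_n))$, with $n_0$ independent of $N$, that converges to $x^\dagger$ on every Hölder stable problem. In particular, it converges on every solvable problem with semialgebraic mappings $T^{(i)}$, for arbitrary closed convex sets $Q^{(j)}$.*

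*Proof.* The parameters $\gamma_t:=t^{-1/2}$ and $\alpha_t:=\min\{1,\gamma_t\log(t+1)\}$ satisfy Assumption 2.1 for every modulus $\tau^\nu$.

In round $t$, perform $t$ central-cut ellipsoid steps, starting from the ball $B_t$ with center $z_t$ and radius $t^2$. At a center $u$, retain the half-space $\{x:\langle g,u-x\rangle\ge0\}$, where

$$g:=\begin{cases}u-T(u)+\nabla f(u),&u\in B_t,\\ u-z_t,&u\notin B_t.\end{cases}$$

Stop early if $g=0$. Each step multiplies the volume by at most $\exp(-1/(2N+2))$ [13, Chapter 3]. Put

$$\sigma_t:=2t^2\exp\Big(-\frac t{2N(N+1)}\Big).$$

Replace (2.1) by the test that fails exactly when $r_n+\sigma_t\le t^2$ and $E(u)>3\sigma_t$ at every examined center $u\in B_t$.

To prove validity, suppose that the test fails on a consistent problem with $\|z_t-x^\dagger\|\le r_n$. The ball $B'$ with center $x^\dagger$ and radius $\sigma_t$ lies in $B_t$, so it survives the cuts at centers outside $B_t$. At a center $u\in B_t$, nonexpansivity and the convexity of $f$ give

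$$\langle g,u-x^\dagger\rangle\ge\tfrac12E(u)^2,\qquad\|g\|\le h(u)+s(u)\le\sqrt2E(u).$$

Since $E(u)>3\sigma_t$, we have $g\ne0$, and $B'$ survives this cut too. Thus the final ellipsoid contains $B'$. Its volume, however, is at most that of a ball of radius $\sigma_t/2$. This contradiction proves validity.

Now let the problem be $\tau^\nu$-stable with $s^\star>0$. For large $n$, we have $r_n+\sigma_t\le t^2$ and $D\le2t^2$ on $B_t$. A point $u\in B_t$ with $E(u)\le3\sigma_t$ would give, by (1.4),

$$s^\star\le3\sigma_t+\kappa(2t^2)^{1-\nu}(3\sigma_t)^\nu.$$

The right side tends to $0$, so the test eventually fails. The last assertion follows from Proposition 2.1(ii). □

## 3 Worst-Case Examples

In this section $H$ is infinite-dimensional. In each construction the vector $c$ is fixed before the algorithm runs. The conclusions therefore hold even if the algorithm knows the soft constraint completely.

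### 3.1 Algorithms that are too fast

**Theorem 3.1.** *Suppose that $\limsup_n\rho_n\omega(\varepsilon_n)>0$. In model (PR), suppose also that $\omega(\tau)/\tau\to\infty$ as $\tau\downarrow0$. Consider an algorithm such that, for all large $n$,*

$$s(x_n)\le\tfrac12\quad\text{on every consistent elementary problem with } R\le\rho_n/2. \tag{3.1}$$

*Then there is an $\omega$-stable elementary problem with $C=\{0\}$ and $s^\star=1$ on which $s(x_n)\le1/2$ infinitely often.*

*Proof.* We construct one inconsistent problem that, at infinitely many times $n$, cannot be distinguished from a consistent problem with $R\le\rho_n/2$. Choose $\delta>0$ such that $\rho_n\omega(\varepsilon_n)\ge\delta$ for infinitely many $n$. Since $\omega(\tau)/\tau$ is nonincreasing, there are two cases.

**Case 1: $\omega(\tau)/\tau\to\infty$ as $\tau\downarrow0$.**

*Step 1: the scales.* Among these $n$, choose $n_1<n_2<\cdots$ so that $\tau_k:=\varepsilon_{n_k}$, $\omega_k:=\omega(\tau_k)$, and $b_k:=3\omega_k/\delta$ satisfy

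$$\omega_{k+1}\le\frac{\omega_k}2,\qquad\frac{\omega_{k+1}}{\tau_{k+1}}\ge\frac{2\omega_k}{\tau_k},\qquad\sum_kb_k^2\le1.$$

Comparison with geometric series gives, for $\tau>0$,

$$\sum_k\omega_k\min\Big\{1,\frac\tau{\tau_k}\Big\}=\sum_{\tau_k\le\tau}\omega_k+\tau\sum_{\tau_k>\tau}\frac{\omega_k}{\tau_k}\le4\omega(\tau). \tag{3.2}$$

*Step 2: the blocks.* Take mutually orthogonal subspaces $H_k$ of dimension $3n_k$. Both mappings will leave each $H_k$ invariant and vanish on the orthogonal complement of all the $H_k$.

Fix $k$ and write $L:=n_k$. Let $g_1,\dots,g_{2L}$ be orthonormal vectors in $H_k$. The first $L$ are fixed now, and the others are chosen in Step 4. Write $\xi_j:=\langle x,g_j\rangle$, and put

$$c_k:=L^{-1/2}(g_1+\dots+g_L),\qquad c:=\sum_kb_kc_k.$$

In model (PR), let $T^{(1)}$ and $T^{(2)}$ act on $H_k$ as the orthogonal projections onto

$$\mathrm{span}\{g_1,\ g_2+g_3,\ \dots,\ g_{2L-2}+g_{2L-1}\}\quad\text{and}\quad\mathrm{span}\{g_1+g_2,\ \dots,\ g_{2L-1}+g_{2L}\},$$

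respectively. With $\xi_{2L+1}:=0$, we have $\sum_{j=1}^{2L}(\xi_j-\xi_{j+1})^2\le4h(x)^2$. Thus $|\xi_j|\le2\sqrt{2L}\,h(x)$ for every $j$, and $|\langle c_k,x\rangle|\le3Lh(x)$.

In model (NE), put $T^{(1)}x:=\sum_{j<2L}\xi_jg_{j+1}$ on $H_k$. Let $T^{(2)}$ be the projection of $H_k$ onto $\{x\in H_k:\xi_1=\dots=\xi_L\}$. If $\bar\xi$ is the mean of $\xi_1,\dots,\xi_L$, then

$$|\xi_1|\le\|x-T^{(1)}x\|,\qquad|\xi_1-\bar\xi|\le\|x-T^{(2)}x\|.$$

Thus $|\langle c_k,x\rangle|=\sqrt L\,|\bar\xi|\le2\sqrt L\,h(x)$.

In both models $C=\{0\}$, $s^\star=1$, and

$$|\langle c_k,x\rangle|\le\min\{\|x\|,\,3h(x)/\tau_k\}. \tag{3.3}$$

Putting $\tau:=h(x)/D(x)$ and using (3.2), we obtain

$$s^\star-s(x)\le|\langle c,x\rangle|\le\frac9\delta D(x)\sum_k\omega_k\min\Big\{1,\frac\tau{\tau_k}\Big\}\le\frac{36}\delta D(x)\,\omega(\tau).$$

The problem is therefore $\omega$-stable.

*Step 3: the consistent twins.* The $k$th *twin* problem is obtained by changing $T^{(1)}$ in block $k$ only.

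- In model (PR), add $\xi_{2L}g_{2L}$ to $T^{(1)}x$. The result is again an orthogonal projection.
- In model (NE), add $\xi_{2L}g_1$ to $T^{(1)}x$. This closes the shift into a cycle, and the result is again nonexpansive.

In both models, the hard set of the twin is the line spanned by $g_1+\dots+g_{2L}$. The twin is consistent and elementary, with solution $(g_1+\dots+g_{2L})/(b_k\sqrt L)$. Its radius is

$$R=\frac{\sqrt2}{b_k}\le\frac{\sqrt2}3\rho_{n_k}\le\frac{\rho_{n_k}}2.$$

*Step 4: hiding the difference.* Run the algorithm, and let $q_i$ be its $i$th query. In every block with $L\ge i$, choose $g_{L+i}\in H_k$ to be a unit vector orthogonal to $g_1,\dots,g_{L+i-1}$ and to $q_1,\dots,q_i$. This is possible because there are at most $3L-1$ conditions.

With this rule, $q_i$ is orthogonal to all $g_j$ with $j\ge L+i$, including those chosen later. By the formulas in Step 2, the components of $T^{(1)}q_i$ and $T^{(2)}q_i$ in this block depend only on $q_i$ and $g_1,\dots,g_{L+i}$. Blocks with $L<i$ are already complete. Hence every query can be answered when it is made, and all the answers agree with the single problem obtained in the end.

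The first $n_k$ queries are orthogonal to the last vector $g_{2L}$ of block $k$. They therefore receive the same answers in the $k$th twin, so the output $x_{n_k}$ is the same for both problems. The two problems have the same function $s$. By (3.1), $s(x_{n_k})\le1/2$ for all large $k$.

**Case 2: model (NE), with $\omega(\tau)/\tau$ bounded.**

Now $\rho_n\ge\delta'\sqrt n$ for infinitely many $n$, with some $\delta'>0$. Put $M:=4/\delta'$. Fix orthonormal vectors $c=g_0$ and $g_1$. At the $i$th query, choose a unit vector $g_{i+1}$ orthogonal to $g_0,\dots,g_i$ and to $q_1,\dots,q_i$.

With $\xi_j:=\langle x,g_j\rangle$, define

$$T^{(1)}x:=\xi_0g_0+\sum_{j\ge1}\xi_jg_{j+1},$$

and let $T^{(2)}$ be the projection onto the hyperplane $\xi_0=M\xi_1$. As before, each query can be answered when it is made.

We have $C=\{0\}$, and

$$|\xi_1|\le\|x-T^{(1)}x\|,\qquad|\xi_0-M\xi_1|=\sqrt{1+M^2}\,\|x-T^{(2)}x\|.$$

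Thus $s^\star-s(x)\le|\xi_0|\le\min\{\|x\|,M'h(x)\}$ for a constant $M'$. By (1.3), the problem is $\omega$-stable.

The first $n$ answers do not change if $T^{(1)}$ is replaced by the nonexpansive mapping

$$x\mapsto\xi_0g_0+\sum_{j=1}^n\xi_jg_{j+1}+\xi_{n+1}g_1.$$

The resulting problem is consistent and elementary, with solution $g_0+M^{-1}(g_1+\dots+g_{n+1})$. For all large $n$ with $\rho_n\ge\delta'\sqrt n$, its radius satisfies $R\le1+\sqrt{n+1}/M\le\rho_n/2$. Then (3.1) gives $s(x_n)\le1/2$. □

*Proof of Theorem 1.1.* Theorem 2.1 with the parameters (2.2) shows that (a) implies (b). Clearly (b) implies (c). An algorithm of speed $\rho$ satisfies (3.1), so Theorem 3.1 shows that (c) implies (a). □

*Proof of Corollary 1.1.* Part (i) is Theorem 1.1 with $\omega(\tau)=\tau^\nu$. For necessity in (ii), apply that theorem for every $\nu\in(0,1)$. For sufficiency, take $\gamma_t:=t^{-1/2}$ and $\alpha_t:=\min\{1,\rho_{32t}\gamma_t\}$. If $\rho_n=n^{o(1)}$, this one choice satisfies the hypotheses of Theorem 2.1 for every Hölder modulus. □

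**Remark 3.1.** The obstruction is also present in $\mathbb R^N$ while $n\le N/3$. Consider an algorithm of speed $\rho$, and such an $n$ with $n\ge n_0$ and $\rho_n\ge3$. Use a single block with $L=n$ and weight $3/\rho_n$. By (3.3) and (1.3), the resulting problem satisfies (1.4) with $\kappa=9/(\rho_n\omega(\varepsilon_n))$. Steps 3 and 4 give $s(x_n)\le s^\star/2$. Thus, for $\nu<1$, the convergence in Theorem 2.3 cannot be uniform in $N$, even when $\nu$, $\kappa$, and $R$ are fixed.

### 3.2 Algorithms with no prescribed speed

The last result shows that some restriction on the problems is needed even when no rate is required. It reduces the task to deciding whether a series converges, and then uses a diagonal argument of the kind common in [3].

**Theorem 3.2.** *In either model, suppose that an algorithm satisfies $s(x_n)\to0$ on every consistent elementary problem. Then there is an elementary problem, given by two orthogonal projections, with $C=\{0\}$ and $s^\star=1$, on which $s(x_n)\le1/2$ infinitely often. If $h(x_n)\to0$ on this problem, then $(x_n)$ is unbounded.*

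*Proof.* Let $u=(u_j)_{j\ge1}$ be a positive sequence with $u_1=1$. Fix a unit vector $c=g_1$. At the $i$th query, use a fixed rule to choose a unit vector $g_{i+1}$ orthogonal to $g_1,\dots,g_i$ and to $q_1,\dots,q_i$. Let $T^{(1)}$ and $T^{(2)}$ be the projections onto the closed spans of

$$\{g_1\}\cup\{u_{2j}g_{2j}+u_{2j+1}g_{2j+1}:j\ge1\}\quad\text{and}\quad\{u_{2j-1}g_{2j-1}+u_{2j}g_{2j}:j\ge1\},$$

respectively. The answer to $q_i$ involves only $g_1,\dots,g_{i+1}$ and $u_1,\dots,u_{i+1}$. By induction, $x_n$ depends only on $u_1,\dots,u_{n+1}$.

The points of $C$ are the vectors in $H$ of the form $\sum_j\lambda u_jg_j$ with $\lambda\in\mathbb R$. If $\sum_ju_j^2<\infty$, the problem is consistent, with the unique solution $\sum_ju_jg_j$. Otherwise $C=\{0\}$ and $s^\star=1$.

We construct $u$ in stages. Given a finite initial segment, append a term equal to $1$, and continue provisionally with $u_j=2^{-j}$. The resulting problem is consistent, so $s(x_n)\le1/2$ for some $n$ beyond the appended term. Keep $u_1,\dots,u_{n+1}$ and repeat.

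The final sequence has infinitely many terms equal to $1$, so $C=\{0\}$. All the inequalities $s(x_n)\le1/2$ obtained along the way remain true.

If $(x_n)$ were bounded with $h(x_n)\to0$, it would converge weakly to $0$. Then $s(x_n)=|1-\langle c,x_n\rangle|\to1$, a contradiction. □

## 4 Conclusion

For deterministic algorithms in infinite dimensions, speed on consistent split feasibility problems limits the class of inconsistent problems that can be solved. The exact condition is $\rho_n\omega(\varepsilon_n)\to0$, with one exception: for projections and a linear modulus, the optimal order of speed remains available. Under this condition, Algorithm 2.1 converges in norm to the nearest compromise solution of every $\omega$-stable problem, with no boundedness assumption. In a fixed finite dimension, full speed is compatible with convergence on every solvable problem with semialgebraic constraint mappings. We have not treated randomized algorithms, and we have not determined the exact condition for general moduli in a fixed dimension.
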